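# Nearly Tight Round Lower Bounds for Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many sweeps over the cost tensor are needed to solve multimarginal optimal transport (MOT) with $m$ marginals on $n$ points, costs in $[0,1]$, and additive error $1/\kappa$. The box–simplex method of Augustino et al. uses $O(m^2\kappa\log n)$ matrix–vector rounds. We show that the exponent of $\kappa$ cannot be lowered once $m$ is a sufficiently large constant.

Split a Boolean cost tensor between two parties with unlimited computing power. For every fixed $m\ge110$, all large $n$, and $\log^5n\le\kappa\le2^{(\log\log n)^{4/3}}$, a randomized protocol that estimates the optimum with messages of at most $n^{m/108}$ bits needs at least $\kappa/\log^5n$ messages. In this regime, both the round complexity and the streaming pass complexity are $\widetilde\Theta(\kappa)$. With $m=\lceil\log^3n\rceil$ marginals, we also treat polynomial accuracy: for fixed $\delta\in(0,1)$ and $\kappa=n^c$ with fixed $0<c\le\delta^2/14$, messages of $n^{1+\delta}$ bits require $\widetilde\Omega(\kappa^{1-\delta})$ rounds. The bounds are unconditional. They concern rounds and passes, and do not bound random-access running time.

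## 1 Introduction

Optimal transport seeks the least expensive joint distribution with two given marginals. Its multimarginal version prescribes $m$ marginals $\mu_1,\dots,\mu_m$ on $[n]$ and charges according to a tensor $C$ with $N=n^m$ entries:

$$
\mathsf{MOT}(C,\boldsymbol\mu)=\min\{\langle C,X\rangle:\ X\ge0,\ \operatorname{proj}_k(X)=\mu_k\text{ for all }k\in[m]\}.
$$

We normalize the costs to $[0,1]$ and write the additive error as $1/\kappa$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides fixed powers of $\log n$.

Multimarginal Sinkhorn solves this program in $\widetilde O(m^3N\kappa^2)$ operations [LHCJ22]. Augustino et al. [ASA+26] recently obtained bounds linear in both $N$ and $\kappa$. Their deterministic algorithm applies the box–simplex solver of Jambulapati and Tian [JT23] and makes $O(m\kappa\log N)$ matrix–vector rounds, each of which visits the whole tensor. Their lower bounds account for the factor $N$. Classical query bounds cannot account for the factor $\kappa$, since $N$ queries reveal the input.

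We study this factor by counting rounds. A round of Sinkhorn or box–simplex updates each tensor entry using a few shared vectors and then sums along fibers. If two machines each store half of the tensor, the round requires a constant number of messages of $O(mn)$ numbers. Forming a Newton system requires messages of $O(m^2n^2)$ numbers. We allow arbitrary messages of a given bit length and arbitrary computation between them.

Our main result, Theorem 4.2, applies to every fixed $m\ge110$ and to $\log^5n\le\kappa\le2^{(\log\log n)^{4/3}}$. It shows that messages of $n^{m/108}$ bits require $\kappa/\log^5n$ rounds, already for Boolean costs and uniform marginals. The range contains every sufficiently large fixed power of $\log n$. For these $m$ and message lengths, the theorem therefore excludes every round bound of the form $O(\kappa^{1-\delta}\log^an)$ with fixed $a$ and $\delta>0$. When $m\ge217$, the messages may hold entire Newton systems with polylogarithmic precision. Theorem 5.2 reaches $\kappa=n^c$ for small fixed $c$, with polylogarithmically many marginals and slightly superlinear messages.

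**Table 1.** Passes over the input under a memory bound. The two new bounds also hold for two-party rounds.

| Reference | Marginals | Accuracy | Memory | Passes |
|---|---|---|---|---|
| [ASA+26] with [AJJ+22] | any $m$ | $\kappa\le\operatorname{poly}(n)$ | $O(mn)$ words | $\widetilde O(m^2\kappa)$ |
| [GO16], perfect matching | $2$ | exact | $\widetilde O(n)$ | $\Omega(\log n/\log\log n)$ |
| [LNNS26], finding a matching | $2$ | constant $\kappa$ | $\widetilde O(n)$ | $\Omega(\log\kappa)$ |
| **Theorem 4.2** | fixed $m\ge110$ | $\log^5n\le\kappa\le2^{(\log\log n)^{4/3}}$ | $n^{m/108}$ bits | $\widetilde\Omega(\kappa)$ |
| **Theorem 5.2** | $\lceil\log^3n\rceil$ | $\kappa=n^c$, $0<c\le\delta^2/14$ | $n^{1+\delta}$ bits | $\widetilde\Omega(\kappa^{1-\delta})$ |

Both proofs encode $L$ steps of pointer chasing in a transport instance. There must be far more pointers than support points, or one message could contain a party's whole table. Each pointer is therefore represented in several pieces. A fractional coupling can mix pieces of different pointers, and a constant-factor loss at each step would allow only $O(\log\kappa)$ steps. We pass a fingerprint of the pointer from one step to the next and certify, by short linear inequalities, that fingerprints rarely collide. This reduces the loss per step to $O(1/L)$.

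Fingerprints create a second difficulty. If each possible fingerprint has its own support points, almost all marginal mass sits on values that do not occur, and the objective gap shrinks accordingly. We let different fingerprints share support points through a matching-vector code. Every fingerprint can then use a constant fraction of the available mass. For Theorem 4.2, Grolmusz's set systems [Gro00] make the code short enough while keeping the number of marginals constant.

Section 2 gives the model and the results we cite. Section 3 reduces the lower bounds to the construction of one gadget, which we call a relay. Sections 4 and 5 construct the two relays. Section 6 compares the results with earlier lower bounds, and Section 7 discusses their limitations.

## 2 Preliminaries

Logarithms have base two, $\Lambda=\log n$, and $\mathbf e_j$ is the $j$th unit vector. Expectations over finite sets are uniform. All marginals are uniform, and we write $\mathsf{MOT}(C)$ for the optimum. By weak duality, potentials with $\sum_ky_{k,i_k}\le C_{i_1,\dots,i_m}$ for every entry certify that $\mathsf{MOT}(C)\ge\frac1n\sum_{k,i}y_{k,i}$.

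In the problem $\mathsf{Gap}(m,n,\kappa)$, Alice holds the entries of $C\in\{0,1\}^{[n]^m}$ with $i_1\le n/2$, and Bob holds the others. They must distinguish

$$
\mathsf{MOT}(C)=0\qquad\text{from}\qquad\mathsf{MOT}(C)>2/\kappa
$$

with probability at least $2/3$. They share randomness and alternate messages, the last of which contains the answer. A round is one message.

An estimate with error $1/\kappa$ solves this problem. So does a feasible $1/\kappa$-optimal coupling of which each party knows its own half: in two more messages, they check whether both halves cost at most $1/\kappa$. A streaming algorithm that makes $P$ lexicographic passes over $C$ gives a protocol with $2P$ messages, each a copy of its memory.

The source of hardness is pointer chasing, studied in [NW93, Yeh20]. Alice holds $f_A:[t]\to[t]$ and Bob holds $f_B:[t]\to[t]$. Let $f_\ell=f_A$ for even $\ell$ and $f_\ell=f_B$ for odd $\ell$. Put $s_0=1$ and $s_{\ell+1}=f_\ell(s_\ell)$.

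**Theorem 2.1 (Pointer chasing [MYZ24, Corollary 1.3]).** *Every randomized protocol with $L-1$ messages, starting with Alice, that computes the parity of $s_L$ with error at most $1/3$ communicates $\Omega(t/L)$ bits.*

By inserting dummy messages, we obtain an absolute constant $c_0>0$ such that messages of at most $c_0t/L^2$ bits require at least $L-1$ rounds, whoever starts.

For an integer $M\ge2$, a *matching family* of size $Q$ in $\mathbb Z_M^h$ consists of vectors $a_\alpha,b_\alpha$, indexed by $\alpha\in[Q]$, such that $\langle a_\alpha,b_{\alpha'}\rangle=0$ in $\mathbb Z_M$ exactly when $\alpha=\alpha'$.

**Theorem 2.2 (Matching families modulo 6 [Gro00]).** *For all large $h$, there is a matching family in $\mathbb Z_6^h$ of size $2^{\Omega(\log^2h/\log\log h)}$.*

## 3 From linear inequalities to transport instances

We first embed a system of short inequalities in a Boolean tensor. The objective gap depends on how much capacity must be reserved for the variables before the input is known. We then reduce that capacity by coding, and finally apply both steps to pointer chasing.

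### 3.1 Embedding a system of short inequalities

Let $V$ be a finite set of variables with a distinguished variable $o$, which represents the constant one. A *form* is a nonempty list of terms $\pm\xi$, with $\xi\in V$ and repetitions allowed. We read a form as the sum of its terms. A *system* $\mathcal F$ is a finite set of forms, read as inequalities $F\le0$.

A *$B$-solution* is an assignment $\phi:V\to[-B,B]$ that satisfies the system and has $\phi(o)=1$. A *refutation* is an identity of linear forms

$$
\sum_{F\in\mathcal F}\lambda_FF=o,\qquad\lambda_F\ge0.
$$

The *weight* of a nonnegative combination is $\sum_F\lambda_F$. Its *load* on $\xi$ is the number of occurrences of $\pm\xi$, with each occurrence in $F$ counted $\lambda_F$ times.

De Loera and Onn [DO06] showed that transportation programs can represent general linear programs. We need an embedding that tracks the additive gap and the ownership of entries.

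**Lemma 3.1 (Boolean embedding).** *Let $m\ge3$ and $\Gamma\ge1$. Fix public capacities $\operatorname{cap}(\xi)\ge0$ with sum at most $\Gamma$, and let $n\ge16m\max\{|V|,\Gamma\}$. Suppose Alice and Bob each hold a system of forms with at most $m-2$ terms, and let $\mathcal F$ be the union. Without communication, they can construct their halves of a Boolean tensor $C$ with the following properties.*

1. *If $\mathcal F$ has a refutation whose loads respect the capacities, then $\mathsf{MOT}(C)=0$.*
2. *If $\mathcal F$ has a $B$-solution, then $\mathsf{MOT}(C)\ge1/(32m^2B\Gamma)$.*

*Proof.* Set $W=\lfloor n/(16m\Gamma)\rfloor$ and $n_\xi=\lfloor W\operatorname{cap}(\xi)\rfloor+1$. Then $W\ge n/(32m\Gamma)$ and $\sum_\xi n_\xi\le n/(8m)$. We reserve disjoint sets of support points, called *sites*, of two kinds.

- For each variable $\xi$, sign $\sigma$, party, and mode $k\le m-2$, there is a *port* of $n_\xi$ points in mode $k$.
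- For each $\xi$, there are *hubs* $(\xi,+)$ in mode $m-1$ and $(\xi,-)$ in mode $m$. Each has $2(m-2)n_\xi$ points, except that $(o,-)$ has $W$ additional points.

The sites contain $8(m-2)\sum_\xi n_\xi+W<n$ points in total. Call the other points *free*; every mode has some. Each party's ports occupy at most $n/(4m)$ points of mode $1$, and we place them in that party's half.

The *pattern* of a tensor entry is the set of sites containing its coordinates. An entry has cost zero exactly when its pattern is one of the following:

- the ports of a form, where the $k$th term $\sigma\xi$ selects the owner's port for $(\xi,\sigma)$ in mode $k$;
- a port for $(\xi,\sigma)$ together with the hub $(\xi,\sigma)$;
- the two hubs of one variable;
- the empty set.

Only the first kind depends on the input, and it includes a mode-$1$ port of the owner. Each party can therefore construct its half.

For (1), give the pattern of $F$ mass $W\lambda_F$, choosing one owner if both hold $F$. No port receives more than its size. Let $x_\sigma(\xi)$ be the total mass received by the ports for $(\xi,\sigma)$. The refutation gives

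$$
x_+(\xi)-x_-(\xi)=W\,\mathbf 1[\xi=o].
$$

Fill every port to its size using its port–hub pattern. The two hubs of $\xi$ now lack $x_+(\xi)$ and $x_-(\xi)+W\mathbf 1[\xi=o]$. These deficits are equal, so the hub–hub pattern fills both.

The mass assigned so far is at most the total size of the sites. Assign mass to the empty pattern until the total is $n$. Spread each pattern's mass uniformly over its entries, which form a product of sites and free sets. Every point of a site receives mass one. In each mode, the remaining mass is spread evenly over the free points, so they also receive mass one. Dividing by $n$ gives a coupling of cost zero.

For (2), let $\phi$ be a $B$-solution. Give potential $\sigma\phi(\xi)/(mB)$ to the points of every port for $(\xi,\sigma)$. Give the opposite potential to the points of the hub $(\xi,\sigma)$, and zero to free points. The potentials sum to at most zero on each zero-cost entry and to at most one on every entry. In the dual objective, everything cancels except the $W$ additional points of $(o,-)$. Hence $\mathsf{MOT}(C)\ge W/(nmB)\ge1/(32m^2B\Gamma)$. ∎

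### 3.2 Sharing capacity through matching vectors

In our refutations, the input determines which variables of a group are used, while the total load on the group is fixed. The next lemma lets us reserve capacity once for the whole group.

A variable set is *labelled with parameters $(K,Q,d,R)$* if $V\setminus\{o\}$ is partitioned into at most $K$ *cells*, and each of these variables has a label

$$
(\alpha,v)\in[Q]\times\mathbb Z_{\ge0}^d,\qquad\|v\|_1\le R.
$$

Here $R$ is a positive integer. Labels may repeat, and shorter vectors are padded with zeros. The load on a cell is the sum of the loads on its variables.

An assignment $\phi$ with $\phi(o)=1$ is *structured* if every cell has some $\alpha^*\in[Q]$ and $\theta\in\mathbb R^d$, with $\|\theta\|_1\le R$, such that a variable of that cell with label $(\alpha,v)$ has value

$$
\mathbf 1[\alpha=\alpha^*]\,\langle\theta,v\rangle. \tag{1}
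$$

We read the first factor by summing a character along a line, as in matching-vector codes [Yek08, Efr12, DGY11]. We read the second as a difference between two grid points. Such grid translations also underlie the induced-matching constructions of [RS78, FLN+02].

**Lemma 3.2 (Spreading the load).** *Consider a labelled variable set and a matching family of size $Q$ in $\mathbb Z_M^h$. Put $J=M^h(2R)^d$. Each cell can be replaced by $J$ new variables, and each form by a set of forms at most $2M$ times as long, so that the following hold for every system.*

1. *A structured solution yields an $R^2$-solution of the new system.*
2. *A refutation yields a refutation of the new system with the same load on $o$. If a cell had load $\omega$, each of its new variables has load at most $4M^2\omega/J$.*

*Proof.* Let $\Omega=\{0,\dots,2R-1\}^d$. For each cell $\chi$, introduce variables $\chi(x,y)$ with $x\in\mathbb Z_M^h$ and $y\in\Omega$. A *decoder* for a variable of $\chi$ with label $(\alpha,v)$ is a form

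$$
\sum_{j\in\mathbb Z_M}\bigl(\chi(x+jb_\alpha,\,y+v)-\chi(x+jb_\alpha,\,y)\bigr), \tag{2}
$$

where $\langle a_\alpha,x\rangle=0$ and $y,y+v\in\Omega$. Replace each form by all forms obtained by substituting a decoder for every occurrence of a variable other than $o$.

Given a structured solution, assign

$$
\chi(x,y)=\frac1M\cos\Bigl(\frac{2\pi\langle a_{\alpha^*},x\rangle}{M}\Bigr)\langle\theta,y\rangle.
$$

These values have magnitude at most $2R^2/M\le R^2$. If $\alpha=\alpha^*$, every cosine arising in (2) equals one. Otherwise $\langle a_{\alpha^*},b_\alpha\rangle\ne0$ in $\mathbb Z_M$, and the cosines sum to zero over $j$. Every decoder therefore has the value (1), which proves the first claim.

Given a refutation, choose a uniformly random decoder for each occurrence and take expectations. This applies a linear substitution that fixes $o$, so the result is again a refutation.

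The admissible $x$ form a subgroup of index at most $M$. The admissible $y$ form a fraction $\prod_i(1-v_i/(2R))\ge1/2$ of $\Omega$. Thus $(x,y)$ is uniform on at least $J/(2M)$ pairs. Each of the $2M$ terms of (2) is an injective function of that pair, so it involves a given new variable with probability at most $2M/J$. Summing over terms and occurrences proves the load bound. ∎

### 3.3 Relays and pointer chasing

A *relay* on a set $\Sigma$ of $t$ states consists of the following data:

- a labelled variable set with parameters $(K,Q,d,R)$;
- a structured assignment $\phi_{s^*}$ for each $s^*\in\Sigma$;
- a finite set $\mathcal Z$ and, for each $Z\in\mathcal Z$ and $s\in\Sigma$, a variable $H(Z,s)$ and a form $T(Z,s)$ with at most $r-1$ terms.

The cells containing $H(Z,s)$ and the terms of $T(Z,s)$ must not depend on $s$. Call a form *valid* if it has at most $r$ terms and is nonpositive under every $\phi_{s^*}$. For parameters $\beta\ge0$ and $\Gamma\ge r$, we require two properties.

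**(R1)** Under $\phi_{s^*}$, we have $T(Z,s)\le\mathbf 1[s=s^*]\le H(Z,s)$ for all $Z$ and $s$.

**(R2)** For each $s$, the linear form $\mathbb E_Z[H(Z,s)-T(Z,s)]-\beta o$ is a nonnegative combination of valid forms. The loads of this combination on the cells and on $o$ do not depend on $s$, and their sum is at most $\Gamma$.

Thus $H$ and $T$ bound equality of states from the two sides, and short inequalities certify that they nearly agree on average.

**Proposition 3.3 (Relays give round lower bounds).** *Suppose we have a relay and a matching family of size $Q$ in $\mathbb Z_M^h$. Let $L\ge2$ and $m\ge2Mr+2$, and assume*

$$
L\beta\le\tfrac12,\qquad 32mLKM^h(2R)^d\le n,\qquad 2000\,m^2M^2R^2L\Gamma\le\kappa\le n. \tag{3}
$$

*Then every protocol for $\mathsf{Gap}(m,n,\kappa)$ with messages of at most $c_0t/L^2$ bits uses at least $L-1$ messages.*

*Proof.* Identify $\Sigma$ with $[t]$ and consider a pointer-chasing input. Take copies $0,\dots,L-1$ of the relay, sharing only $o$. The system contains all valid forms of every copy and, for every $Z$, the inequalities

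$$
\begin{aligned}
o&\le H_0(Z,s_0),\\
T_\ell(Z,s)&\le H_{\ell+1}(Z,f_\ell(s))&&(\ell<L-1,\ s\in\Sigma),\\
T_{L-1}(Z,s)&\le0&&(f_{L-1}(s)\text{ odd}).
\end{aligned} \tag{4}
$$

Bob holds the inequalities defined by $f_B$, and Alice holds the rest.

Suppose $s_L$ is even. Assign $\phi_{s_\ell}$ to copy $\ell$. The first line of (4) holds by (R1). The second reads $T\le1\le H$ when $s=s_\ell$, and $T\le0\le H$ otherwise. The third involves only states $s\ne s_{L-1}$. The system thus has a structured solution.

Suppose $s_L$ is odd. Average over $Z$ the inequalities (4) along $s_0,\dots,s_{L-1}$. In each copy $\ell$, add the combination (R2) for $s_\ell$. The sum telescopes to $(1-L\beta)o$, and dividing by $1-L\beta\ge1/2$ gives a refutation. Its loads on the cells and on $o$ are independent of the input, and they sum to at most $2(1+Lr+L\Gamma)\le6L\Gamma$.

Each party now applies Lemma 3.2 to its own forms. The new system has at most $1+LKM^h(2R)^d$ variables and forms of length at most $m-2$. The load bounds of that lemma define public capacities with sum at most $24M^2L\Gamma$.

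By (3), Lemma 3.1 applies with $B=R^2$. The resulting tensor has value zero when $s_L$ is odd. When $s_L$ is even, its value is at least

$$
\frac1{768\,m^2M^2R^2L\Gamma}>\frac2\kappa.
$$

Theorem 2.1 completes the proof. ∎

## 4 A nearly tight bound for a fixed number of marginals

The states of our first relay are matrices, and $H$ compares their Freivalds fingerprints [Fre79]. To obtain $T$, we subtract the squared Euclidean distance between the states whenever the fingerprints agree. As in Behrend's construction [Beh46], strict convexity separates many integer vectors in few dimensions. We split the distance into $G$ blocks, so that the dimension $d$ is that of one block.

### 4.1 The fingerprint relay

**Lemma 4.1 (Fingerprint relay).** *Let $q$ be prime, and let $k\ge q^3$, $\tau\ge2$, and $G\ge1$ be integers. Put $D=\tau k$. There is a relay with*

$$
\begin{gathered}
t=q^{GD},\qquad K=8GDq^D,\qquad Q=q^{G\tau^2},\qquad d=D+2,\qquad R=Dq^2,\\
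r=G+2,\qquad\beta=GDq^{2-\tau},\qquad\Gamma=18GD.
\end{gathered}
$$

*Proof.* Let $\Sigma=\mathbb F_q^{G\tau\times k}$ and $\mathcal Z=\mathbb F_q^{k\times\tau}$. Matrix products are taken over $\mathbb F_q$. In squared distances and in the vectors $v,\theta$, we identify entries with the integers $0,\dots,q-1$.

Partition the $GD$ matrix positions into ordered blocks $A_1,\dots,A_G$ of size $D$. Let $\mathcal A$ consist of all single positions and all nonempty initial segments of blocks. Then $|\mathcal A|\le2GD$.

*Variables.* Let $Z\in\mathbb F_q^{k\times i}$ with $0\le i\le\tau$. For $i=0$, the equation $sZ=s^*Z$ holds trivially. We specify four kinds of variables by their values under $\phi_{s^*}$. For the first three, the labels have $\alpha=sZ$, and $\alpha^*=s^*Z$. Each cell has at most $Q$ possible values of $\alpha$.

1. For $i=\tau$, let $H(Z,s)=\mathbf 1[sZ=s^*Z]$. Its cell is indexed by $Z$, and $v=\theta=1$.

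2. For $A\in\mathcal A$, let
$$
E(Z,A,s)=\mathbf 1[sZ=s^*Z]\sum_{\pi\in A}(s_\pi-s^*_\pi)^2.
$$
Its cell is indexed by $(Z,A)$. It has the form (1) with
$$
v=\Bigl(\sum_{\pi\in A}s_\pi^2,\ 1,\ (s_\pi)_{\pi\in A}\Bigr),\qquad
\theta=\Bigl(1,\ \sum_{\pi\in A}(s^*_\pi)^2,\ (-2s^*_\pi)_{\pi\in A}\Bigr).
$$
Both vectors have dimension at most $D+2$ and $\ell_1$ norm at most $1+D(q^2-1)\le R$.

3. For $i<\tau$, a vector $z\in\mathbb F_q^k$, a position $\pi=(\rho,j)$, and $1\le u\le q$, let
$$
P(Z,z,\pi,u,s)=\mathbf 1[sZ=s^*Z]\,(s_\pi-s^*_\pi)^2\cdot\#\{0\le x<u:(s_\rho-s^*_\rho)\cdot(z+x\mathbf e_j)=0\},
$$
where $s_\rho$ is row $\rho$ of $s$. Its cell is indexed by $(Z,z,\pi)$. The factor after the indicator depends on $(s,u)$ only through the triple $(s_\rho\cdot z,s_\pi,u)$. Let $v$ be the unit vector of this triple, and let $\theta$ list the $q^3\le d$ values of the factor. If $s_\pi\ne s^*_\pi$, the equation in $x$ has exactly one solution in $\mathbb F_q$. Each listed value is therefore at most $q^2$, and $\|\theta\|_1\le q^5\le R$.

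4. For $1\le u\le q^2$, let $I(u)=u$. These variables form one cell, with $\alpha=\alpha^*$ fixed, $v=u$, and $\theta=1$.

There are at most $2q^D$ matrices $Z$ of all widths, and at most $2q^D$ pairs $(Z,z)$. The number of cells is at most $q^D+4GDq^D+2GDq^D+1\le K$.

*Property (R1).* For $Z\in\mathcal Z$, define

$$
T(Z,s)=H(Z,s)-\sum_{g=1}^GE(Z,A_g,s).
$$

Its value is $\mathbf 1[sZ=s^*Z](1-\|s-s^*\|_2^2)$. This equals one when $s=s^*$ and is nonpositive otherwise. The bound on $H$ is immediate.

*Property (R2).* Fix $s$ and a position $\pi=(\rho,j)$. For $Z$ of width $i<\tau$ and $z\in\mathbb F_q^k$, abbreviate $P_u=P(Z,z,\pi,u,s)$, and read $P_0$ as an absent term. The following $q+1$ inequalities are valid:

$$
\begin{aligned}
E\bigl((Z,z+x\mathbf e_j),\{\pi\},s\bigr)+P_x&\le P_{x+1}\qquad(0\le x<q),\\
P_q&\le E(Z,\{\pi\},s).
\end{aligned} \tag{5}
$$

Here $(Z,z+x\mathbf e_j)$ is $Z$ with one column appended. The first line holds because agreement on the new column implies agreement in its row $\rho$. The second holds because the equation in $x$ has one solution whenever the squared difference is nonzero.

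Let $\bar E_i$ be the average of the variables $E(Z,\{\pi\},s)$ over matrices $Z$ of width $i$. Sum (5) and average over $Z$ and $z$. For each $x$ the extended matrix is uniform, so we obtain

$$
q\bar E_{i+1}\le\bar E_i. \tag{6}
$$

The valid inequalities $\bar E_0\le I(q^2)$, $I(u+1)\le I(u)+o$ for $u<q^2$, and $I(1)\le o$ sum to $\bar E_0\le q^2o$. Multiply this by $q^{-\tau}$, multiply (6) by $q^{i-\tau}$, and add over $0\le i<\tau$. The result is

$$
\bar E_\tau\le q^{2-\tau}o, \tag{7}
$$

derived with weight at most $(q+1)/(q-1)+(q^2+1)q^{-\tau}\le5$.

Finally, expand each block using the $D-1$ valid inequalities

$$
E(Z,A\cup\{\pi\},s)\le E(Z,A,s)+E(Z,\{\pi\},s)
$$

along its initial segments. Average over $Z\in\mathcal Z$ and add (7) for every position. This gives $\mathbb E_Z[H-T]\le GDq^{2-\tau}o$ with weight at most $6GD$. Every form used has at most three terms, so the total load is at most $18GD$. Neither the coefficients nor the cells used depend on $s$. ∎

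### 4.2 The lower bound

Increasing $\tau$ makes the error $\beta$ exponentially smaller. Increasing $G$ raises the number of states above the number of support points. We take $q$, $D$, and $R$ polylogarithmic in $n$, so that the objective gap is $1/L$ up to a polylogarithmic factor.

**Theorem 4.2 (Round lower bound for fixed $m$).** *Fix $m\ge110$. For all sufficiently large $n$ and all*

$$
\log^5n\le\kappa\le2^{(\log\log n)^{4/3}},
$$

*every randomized protocol for $\mathsf{Gap}(m,n,\kappa)$ with messages of at most $n^{m/108}$ bits uses at least $\kappa/\log^5n$ messages.*

*Proof.* Choose a prime $q\in[\Lambda^{0.33},2\Lambda^{0.33}]$ and set

$$
G=\Bigl\lfloor\frac{m-26}{12}\Bigr\rfloor,\qquad
\tau=\Bigl\lceil\frac{\log\kappa}{\log q}\Bigr\rceil,\qquad
k=\Bigl\lfloor\frac{\Lambda}{6.1\,\tau\log q}\Bigr\rfloor,\qquad
L=\Bigl\lfloor\frac{\kappa}{\Lambda^{4.5}}\Bigr\rfloor.
$$

The estimates below hold for fixed $m$, uniformly in $\kappa$. We have $G\ge7$, $2\le\tau=O((\log\Lambda)^{1/3})$, and $k=\Lambda^{1-o(1)}\ge q^3$. Lemma 4.1 therefore applies, with $D=o(\Lambda)$ and $q^D=n^{1/6.1-o(1)}$.

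Take $M=6$ and $h=\lfloor\sqrt\Lambda\rfloor$. Since

$$
\log Q=G\tau^2\log q=O\bigl((\log\Lambda)^{5/3}\bigr)=o\bigl(\log^2h/\log\log h\bigr),
$$

Theorem 2.2 supplies a matching family of size $Q$. Also $2Mr+2=12G+26\le m$.

We check the three conditions in (3). First, $q^\tau\ge\kappa$ gives $L\beta\le GDq^2/\Lambda^{4.5}=o(1)$. Second, $2R\le\Lambda q^2\le q^{5.04}$, while $L$ and $6^h$ are $n^{o(1)}$. Hence

$$
32mLKM^h(2R)^d\le q^{6.04D}n^{o(1)}\le n.
$$

Third, $m^2M^2R^2L\Gamma=O(LD^3q^4)=O(L\Lambda^{4.32})=o(\kappa)$, and $\kappa\le n$.

It remains to compare the message length with $t/L^2=n^{G/6.1-o(1)}$. For $G\ge7$,

$$
\frac G{6.1}>\frac{12G+37}{108}\ge\frac m{108}.
$$

Proposition 3.3 now gives at least $L-1\ge\kappa/\Lambda^5$ messages. ∎

The box–simplex method matches this bound up to logarithms.

**Corollary 4.3 (Tight round and pass complexity).** *Let $m,n,\kappa$ be as in Theorem 4.2. Allow messages, or streaming memory, of any prescribed size between $n\log^2n$ and $n^{m/108}$ bits. For Boolean costs and uniform marginals, estimating $\mathsf{MOT}(C)$ within $1/\kappa$ has round complexity $\widetilde\Theta(\kappa)$ and lexicographic pass complexity $\widetilde\Theta(\kappa)$.*

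*Proof.* The lower bounds follow from Theorem 4.2 and the reductions in Section 2.

For the upper bound, the penalty argument of [ASA+26, Section 3.2] shows that $\mathsf{MOT}(C)$ is the minimum of

$$
\langle C,X\rangle+2\sum_k\|\operatorname{proj}_k(X)-\mu_k\|_1
$$

over probability tensors $X$. Assadi et al. [AJJ+22, Theorem 5] approximate the minimum of $c^\top x+\|A^\top x-b\|_1$ over the $N$-dimensional simplex within $\varepsilon$. If $\|b\|_1$ and all row $\ell_1$ norms of $A$ are at most $a$, they use $O(a\varepsilon^{-1}\log N\log(a/\varepsilon))$ passes and $O(1)$ words of logarithmic length per column of $A$. Here $a=2m$ and there are $mn$ columns. This gives $O(\kappa\log n\log\kappa)$ passes with $O(n)$ words, and each pass takes two messages. ∎

## 5 Polynomial accuracy with polylogarithmically many marginals

Theorem 4.2 is limited to subpolynomial $\kappa$. With more marginals, we can use a growing modulus, for which the matching-vector code has polynomial length. We pair it with a second relay whose fingerprint is a single element of a large field. Its collision bound is certified by the recursion of the fast Walsh–Hadamard transform.

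**Lemma 5.1 (Fourier relay).** *Let $p\ge2$ be a power of two, and let $1\le w\le p$ and $k\ge1$ be integers. There is a relay with*

$$
\begin{gathered}
t=p^k,\qquad K=6kw^kp^2,\qquad Q=p^2,\qquad d=R=2,\\
r=2k+2,\qquad\beta=k/w,\qquad\Gamma=O(kp\log p/w).
\end{gathered}
$$

*Proof.* Choose $S\subseteq\mathbb F_p$ of size $w$. Let $\Sigma=\mathbb F_p^k$ and $\mathcal Z=S^k$. The variable $H(z,s)$ has value $\mathbf 1[s\cdot z=s^*\cdot z]$. Its cell is indexed by $z$, its label is $(s\cdot z,1)$, and $\theta=1$.

A *line* in direction $j$ is a set $\gamma=\{z^0+x\mathbf e_j:x\in S\}$, where $z^0_j=0$ and the other coordinates of $z^0$ lie in $S$. For such a line, put $u(s)=(s\cdot z^0,s_j)\in\mathbb F_p^2$.

Let $Y$ be the space of $\mathbb F_2$-linear maps $\mathbb F_p^2\to\mathbb F_2$. For $x\in\mathbb F_p$, let $Y_x$ consist of those that depend only on $u_0+xu_1$. Let $Y_\infty$ consist of those that depend only on $u_1$. A map in two of these subspaces vanishes on two distinct $\mathbb F_p$-lines through the origin, so it is zero. Each of the $p+1$ subspaces has size $p$. Their nonzero elements therefore partition $Y\setminus\{0\}$.

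*Variables.* Recursively bisect $Y$ and each $Y_x$ into affine subspaces, down to singletons. At most $5p^2$ affine subspaces $A$ occur. For each of them, introduce a cell $(\gamma,A)$ with variables of value

$$
\Psi(\gamma,A,s)=\mathbb E_{\eta\in A}(-1)^{\eta(u(s)-u(s^*))}.
$$

Write $A=\eta_0+U$. The value is zero unless every map in $U$ agrees on $u(s)$ and $u(s^*)$. If they all agree, it is $(-1)^{\eta_0(u(s))}(-1)^{\eta_0(u(s^*))}$. It thus has the form (1), where $\alpha$ records the values of $U$ at $u(s)$, the vector $v\in\{(1,0),(0,1)\}$ records $\eta_0(u(s))$, and $\theta=\pm(1,-1)$. There are at most $w^k+5kw^{k-1}p^2\le K$ cells.

In particular, $\Psi(\gamma,Y,s)$ indicates that $u(s)=u(s^*)$. For $x\in S$, the variable $\Psi(\gamma,Y_x,s)$ has the same value as $H(z^0+x\mathbf e_j,s)$.

*Property (R1).* Let $\gamma_j$ be the line through $z$ in direction $j$, and define

$$
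T(z,s)=H(z,s)-\sum_{j=1}^k\bigl(H(z,s)-\Psi(\gamma_j,Y,s)\bigr).
$$

The $j$th summand has value $H(z,s)\,\mathbf 1[s_j\ne s^*_j]$, which proves (R1).

*Property (R2).* Fix $s$ and $\gamma$, and abbreviate $\Psi(A)=\Psi(\gamma,A,s)$. If $A$ is bisected into $A'$ and $A''$, both directions of $2\Psi(A)=\Psi(A')+\Psi(A'')$ are valid forms with four terms. Iterating derives either direction of $\Psi(A)=\mathbb E_{\eta\in A}\Psi(\{\eta\})$ with weight at most $\log p$. Using the partition above and the valid inequality $\Psi(\{0\})\le o$, we derive

$$
\sum_{x\in\mathbb F_p\cup\{\infty\}}\Psi(Y_x)\ \le\ \frac1p\sum_{\eta\in Y}\Psi(\{\eta\})+\Psi(\{0\})\ \le\ p\Psi(Y)+o.
$$

Add the valid inequalities

- $\Psi(Y)\le\Psi(Y_x)$ for $x\in\mathbb F_p\setminus S$;
- $H(z^0+x\mathbf e_j,s)\le\Psi(Y_x)$ for $x\in S$;
- $0\le\Psi(Y_\infty)$.

The result is $\sum_{z\in\gamma}H(z,s)\le w\Psi(Y)+o$, with total weight $O(p\log p)$. Divide by $w$, average over the lines in direction $j$, and sum over $j$. This gives $\mathbb E_z[H-T]\le(k/w)o$ with the stated load. The coefficients and cells do not depend on $s$. ∎

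**Theorem 5.2 (Round lower bound at polynomial accuracy).** *Fix $\delta\in(0,1)$ and $0<c\le\delta^2/14$. Let $m=\lceil\log^3n\rceil$ and $\kappa=n^c$. For all sufficiently large $n$, every randomized protocol for $\mathsf{Gap}(m,n,\kappa)$ with messages of at most $n^{1+\delta}$ bits uses at least $\kappa^{1-\delta}/\log^{15}n$ messages.*

*Proof.* Let $p$ be the power of two in $[\kappa,2\kappa)$. Put $w=\lfloor p^{1-\delta}\rfloor$ and $L=\lfloor w/\Lambda^{14}\rfloor$. Let $k$ be the largest integer with $w^kp^{10}\le n$, so that $1\le k=O(1)$. We use the relay of Lemma 5.1.

The matching family is a standard squared-distance construction; compare [Beh46, DGY11]. Let $\nu$ be least with $\nu^\nu\ge p^2$, and set $M=\nu^3$ and $h=\nu+2$. For $\alpha\in\{0,\dots,\nu-1\}^\nu$, take

$$
a_\alpha=(1,\|\alpha\|_2^2,-2\alpha),\qquad b_\alpha=(\|\alpha\|_2^2,1,\alpha).
$$

Then $\langle a_\alpha,b_{\alpha'}\rangle=\|\alpha-\alpha'\|_2^2<M$, so these vectors form a matching family. Moreover, $M^h=p^{6+o(1)}$ and $M=o(\Lambda^3)$. In particular, $2Mr+2\le m$.

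The conditions (3) follow from

$$
\begin{gathered}
L\beta\le k/\Lambda^{14},\qquad
32mLKM^h(2R)^d\le w^kp^{9+o(1)}\le n,\\
m^2M^2R^2L\Gamma=O(\Lambda^{13}Lp/w)=o(\kappa).
\end{gathered}
$$

Maximality of $k$ gives $w^k>n/p^{11}$. Since $w\le p^{1-\delta}$ and $L\le p$,

$$
\frac t{L^2}\ge\Bigl(\frac n{p^{13}}\Bigr)^{1/(1-\delta)}=n^{(1-13c)/(1-\delta)-o(1)}.
$$

The exponent exceeds $1+\delta$ because $13c<\delta^2$. Proposition 3.3 gives at least $L-1\ge\kappa^{1-\delta}/\Lambda^{15}$ messages. ∎

## 6 Comparison with existing lower bounds

The lower bounds of [ASA+26] count cost queries. They show that, for fixed $m$ and small constant error, a classical algorithm must inspect almost the whole tensor, up to logarithmic factors, to construct a coupling. Under the hypotheses of Corollary 4.3, an algorithm that works in sweeps must make $\widetilde\Omega(N\kappa)$ entry reads even to estimate the value.

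The closest pass lower bounds concern graph matching, which corresponds to two marginals. Guruswami and Onak [GO16] proved that testing for a perfect matching in $\widetilde O(n)$ memory requires $\Omega(\log n/\log\log n)$ passes. For finding an approximate matching at constant accuracy, Assadi and Sundaresan [AS23] gave a conditional $\Omega(\log\kappa)$ bound, and Liu et al. [LNNS26] gave an unconditional one. The polynomial pass bound of Assadi, Chen, and Khanna [ACK19] for minimum $s$–$t$ cut uses exponentially large weights, so it gives no polynomial bound in the normalized accuracy.

Diakonikolas and Kornowski [DK26] showed that deterministic algorithms for packing and covering LPs need $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ matrix–vector products, and nearly matched this bound. Their adversary hides the constraint matrix and reveals only products with it. In MOT the constraint matrix is known, and our protocols are randomized and may send any function of their half of the input.

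Our instances are also packing LPs. By the packing reduction of [ASA+26], the quantity $n(1-\mathsf{MOT}(C))$ is the fractional matching number of the $m$-partite hypergraph of zero-cost entries. Theorem 4.2 therefore gives an $\widetilde\Omega(1/\varepsilon)$ pass bound for $(1-\varepsilon)$-approximate fractional matching in hypergraphs of fixed rank $m\ge110$. The memory bound and the range of $\kappa=1/\varepsilon$ are those of the theorem.

## 7 Discussion and limitations

For fixed $m\ge110$, the linear dependence on $\kappa$ in the box–simplex round bound is optimal up to logarithmic factors throughout the range of Theorem 4.2. This remains so with randomization, unlimited local computation, and messages of $N^{1/108}$ bits. The constants $110$ and $108$ have not been optimized, and the proof needs very large $n$.

The results do not cover $m<110$. At polynomial accuracy, Theorem 5.2 needs growing $m$ and permits only slightly superlinear messages. Some restriction on $\kappa$ is to be expected for larger messages, because interior point methods use $\widetilde O(\sqrt n)$ iterations for fixed $m$ [ASA+26, Remark 3.10]. We do not determine where linear growth in $\kappa$ stops.

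Finally, a round lower bound implies a work lower bound only for methods whose rounds visit the whole tensor. It does not bound the running time of coordinate methods with random access, including the packing algorithm of [ASA+26], or the number of coherent queries made by a quantum algorithm.
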